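# A Single-Projection Proof of the Corrected Multi-Uncertainty-Set Distributionally Robust Reformulation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the deterministic reformulation of a two-level distributionally robust problem. The cluster weights range over an $L_1$ ball, and each conditional distribution ranges over a 1-Wasserstein ball around an empirical measure. The local supports are compact and convex, and the loss is a finite maximum of affine functions. The reformulation printed as Theorem 1 of Wang, Liu, Chen and Yu is false in general, because it omits the linear constraints $t_k\le 2\nu$. We restore these constraints and prove the theorem under its original hypotheses, for every norm and all nonnegative radii. All dual variables are read off from one Euclidean projection onto a finite-dimensional compact convex set, and no duality or minimax theorem is invoked. We also determine exactly what the printed program computes.

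## 1 Introduction

Wind forecast errors behave differently in different weather regimes, and a single ambiguity set describes them poorly. For this reason, the dispatch model of Wang, Liu, Chen and Yu [1] uses distributionally robust optimization (DRO) at two levels. An adversary perturbs both the probabilities of the regimes and the distribution within each regime. The model rests on a theorem that converts this problem into a finite-dimensional program.

Reformulations of this type are well established. Divergence balls of probability vectors are treated in [2], and Wasserstein balls in [3, 4, 5]. The two levels are combined in [6] with a shared transport budget, and in [7] with a separate ball for each mode. However, the usual derivation, followed in [1], needs three successive duality arguments. These are linear programming duality for the weights, Wasserstein duality for each cluster, and a minimax theorem [8] for each sample and affine piece.

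Wasserstein duality has itself been simplified. It is derived from finite-dimensional convex duality in [9], and from a one-variable Legendre transform in [10], which is the shortest general proof known to us. Substituting [10] into the usual derivation shortens the second argument but leaves the first and third in place.

To avoid this chain, we collect the payoffs and constraint residuals of finitely supported perturbations in one compact convex set. Projecting a point onto this set gives a normal vector, and the dual variables of both levels are explicit functions of that vector.

The paper makes two contributions, both for compact convex supports and max-affine losses:

- We give a self-contained proof of the corrected theorem, in which one projection replaces the three duality arguments. It needs no Slater condition, covers zero radii, and shows that the dual minimum is attained.
- We show that a correction is unavoidable: the value of the program printed in [1] does not depend on the radius of the weight ball.

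The corrected formula is of a known type (compare [7, Theorems 2, 6 and 7]), and we claim no novelty for it.

Section 2 states the theorem, and Section 3 examines the printed version. Section 4 relates the argument to earlier proofs, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Corrected reformulation theorem

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. The distance $W_1(P,Q)$ is the infimum of $\int\|\omega-\omega'\|\,d\Pi$ over all couplings $\Pi$ of $P$ and $Q$. The support function of a set $A$ is $S_A(a)=\sup_{\omega\in A}a^\top\omega$.

**Theorem 1** (Deterministic reformulation, corrected). *Suppose that the following conditions hold.*

**C1.** *The decision set $\mathcal X$ is nonempty, and for a finite nonempty index set $\mathcal M$,*
$$f(x,\omega)=\max_{m\in\mathcal M}\{a_m(x)^\top\omega+b_m(x)\}.$$

**C2.** *For $k=1,\dots,K$, the set $\Xi_k\subset\mathbb R^n$ is compact and convex and contains $N_k\ge1$ samples $\hat\omega_{k,1},\dots,\hat\omega_{k,N_k}$. Their empirical distribution is $\hat P_k$, and $\hat w_k=N_k/\sum_jN_j$.*

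**C3.** *For radii $\delta_w,\delta_1,\dots,\delta_K\ge0$, the ambiguity sets are*
$$\mathcal W=\Big\{w\in\mathbb R_+^K:\sum_kw_k=1,\ \|w-\hat w\|_1\le\delta_w\Big\},\qquad
\mathcal P_k=\{P\in\mathscr P(\Xi_k):W_1(P,\hat P_k)\le\delta_k\}.$$

*Define*
$$v_k(x)=\sup_{P\in\mathcal P_k}\mathbb E_P[f(x,\omega)],\qquad J(x)=\sup_{w\in\mathcal W}\sum_kw_kv_k(x).$$
*Then, for every $x\in\mathcal X$, the following minimum over $\Theta=(\eta,\nu,t,\lambda,s,\gamma)$ is attained and equals $J(x)$:*
$$\min_\Theta\quad \Phi(\Theta):=\eta+\nu(\delta_w-1)+\sum_k\hat w_kt_k\tag{1}$$
*subject to, for all $k,i,m$,*
$$t_k+\eta-\nu\ge\lambda_k\delta_k+\frac1{N_k}\sum_{i=1}^{N_k}s_{ik},\tag{1a}$$
$$s_{ik}\ge b_m(x)+S_{\Xi_k}(a_m(x)+\gamma_{ikm})-\gamma_{ikm}^\top\hat\omega_{k,i},\tag{1b}$$
$$\|\gamma_{ikm}\|_*\le\lambda_k,\tag{1c}$$
$$t_k\ge0,\quad\lambda_k\ge0,\quad\nu\ge0,\quad\eta\in\mathbb R,\tag{1d}$$
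$$t_k\le2\nu.\tag{1e}$$
*Consequently, minimizing $J$ over $\mathcal X$ and minimizing (1) jointly over $(x,\Theta)$ give the same infimum and the same optimal decisions $x$.*

Program (7) of [1] is this joint problem without (1e). Conditions C1–C3 hold in the setting of [1], where $\hat P_k$ is the conditional empirical distribution on $\Xi_k$. The further assumptions made there (convexity of $\mathcal X$, and disjointness and nonempty interiors of the $\Xi_k$) are not needed.

Appendix A contains the proof.

## 3 Analysis of the printed program

We first give a counterexample to the printed statement and then identify the value of the printed program.

**Example 1** (Failure without (1e)). Let $n=1$, $K=2$ and $f(x,\omega)=\omega$, with any nonempty convex $\mathcal X$. Take $\Xi_1=[0,1]$ with the single sample $1$, and $\Xi_2=[2,3]$ with the single sample $3$. Let $\delta_w=\delta_1=\delta_2=1$. All hypotheses of [1, Theorem 1] hold.

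Here $v_1=1$, $v_2=3$ and $(0,1)\in\mathcal W$, so $J=3$. However, the point
$$\eta=\nu=0,\quad\lambda=0,\quad\gamma=0,\quad t_1=s_{11}=1,\quad t_2=s_{12}=3$$
satisfies (1a)–(1d) and has objective value $2$.

**Proposition 1** (Value of the printed program). *Under C1–C3, for every $x\in\mathcal X$, the minimum of $\Phi$ subject only to (1a)–(1d) is $\sum_k\hat w_kv_k(x)$. This equals $J(x)$ if and only if $\delta_w=0$ or $v_1(x)=\dots=v_K(x)$.*

Appendix B contains the proof.

The missing bound is present in equation (80) of [1] as $\alpha_k\le\nu$, where $\alpha_k$ corresponds to $t_k-\nu$. It is lost when $\alpha_k$ is eliminated in (81)–(82). Its counterpart is retained in [7, Theorem 2]. The dispatch programs (58), (64)–(67) and (69) of [1] inherit the omission. Since (1e) is linear, restoring it preserves their second-order cone form.

## 4 Relation to earlier proofs

The table shows where the dual variables come from in each derivation.

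| Variables | Derivation in [1] | Same derivation using [10] | Appendix A |
|---|---|---|---|
| $\gamma_{ikm}$ | Minimax theorem | Minimax theorem | Blocks of one normal vector |
| $\lambda_k$ | Disintegration and infinite-dimensional duality | Concavity in the radius, biconjugation and interchange | $\max_{i,m}\lVert\gamma_{ikm}\rVert_*$ |
| $\eta,\nu,t$ | Linear programming duality | Linear programming duality | Formulas in the same normal vector |

Two ingredients of our proof are borrowed. The first is to place one atom for each sample and affine piece, and to obtain convexity in the variables "mass" and "mass times location". This comes from [3, Theorem 4.4]. It is used to prove strong duality in [9], which is the work closest to ours in method. The second is to separate a point from a set of objective and residual values. This is the classical geometry of Lagrange duality [11, Section 5.3], and it is standard that compactness can replace a Slater condition (see, e.g., [9]).

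The simplification lies in the choice of residuals. We attach no multipliers to the norm budgets. They stay inside the convex set as bounds on slack vectors, and the residuals compare those slacks with the actual weight changes and displacements. The multipliers $\nu$ and $\lambda_k$ then appear as dual norms of blocks of the normal vector, so nothing remains to be dualized.

This comparison concerns Theorem 1 only. The results of [9, 10] cover much more general losses and transport costs.

## 5 Conclusion

For compact convex supports and max-affine losses, the two-level reformulation of [1] is exact once the constraints $t_k\le2\nu$ are restored. One inequality is a direct estimate, and the other follows from a single projection. Without these constraints, the program gives no protection against errors in the cluster weights.

## A Proof of Theorem 1

Fix $x$, drop it from the notation, and write $\ell_m(\omega)=a_m^\top\omega+b_m$. The numbers $v_k$ and $J$ are finite, because $f$ is bounded on each $\Xi_k$ and the ambiguity sets are nonempty. By the definition of the support function, (1b) says that
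$$\ell_m(\omega)+\gamma_{ikm}^\top(\omega-\hat\omega_{k,i})\le s_{ik}\qquad\text{for all }\omega\in\Xi_k.\tag{2}$$

Sections A.1 and A.2 show that the infimum in (1) equals $J$. Section A.3 shows that it is attained.

### A.1 Every feasible point has value at least $J$

Let $\Theta$ be feasible, and put $h_k(\omega)=\min_i\{s_{ik}+\lambda_k\|\omega-\hat\omega_{k,i}\|\}$. By (2), (1c) and the triangle inequality,
$$f(\omega)\le h_k(\omega)\le h_k(\omega')+\lambda_k\|\omega-\omega'\|\qquad(\omega,\omega'\in\Xi_k).$$
Integrate against a coupling of $P\in\mathcal P_k$ and $\hat P_k$, and take the infimum over couplings. Since $h_k(\hat\omega_{k,i})\le s_{ik}$, this and (1a) give
$$v_k\le\frac1{N_k}\sum_is_{ik}+\lambda_k\delta_k\le t_k+\eta-\nu.\tag{3}$$
By (1d) and (1e), $|t_k-\nu|\le\nu$. Hence, for every $w\in\mathcal W$,
$$\sum_kw_kv_k\le\eta+\sum_kw_k(t_k-\nu)\le\eta+\sum_k\hat w_k(t_k-\nu)+\nu\delta_w=\Phi(\Theta).$$

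### A.2 Every $r>J$ is the value of a feasible point

**Step 1: A compact convex set.** A *plan* consists of a probability vector $w\in\mathbb R^K$, masses $p_{ikm}\ge0$, locations $\omega_{ikm}\in\Xi_k$, and slacks $d\in\mathbb R^K$ and $u_{ikm}\in\mathbb R^n$, such that for all $k$ and $i$,
$$\sum_mp_{ikm}=\frac{w_k}{N_k},\qquad\|d\|_1\le\delta_w,\qquad\sum_{j,m}\|u_{jkm}\|\le\delta_kw_k.\tag{4}$$
Its *record* $(y,q,z)$ is given by
$$y=\sum_{i,k,m}p_{ikm}\ell_m(\omega_{ikm}),\qquad q=\hat w-w+d,\qquad z_{ikm}=p_{ikm}(\omega_{ikm}-\hat\omega_{k,i})+u_{ikm}.$$

The set $\mathcal R$ of all records is compact, being a continuous image of the compact set of plans. It is also convex. Indeed, the record is affine in $(w,p,d,u)$ and the products $p_{ikm}\omega_{ikm}$. In these variables the plans form a convex set, because the constraints (4) are convex and so is each cone $\{(p,p\omega):p\ge0,\ \omega\in\Xi_k\}$.

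We claim that
$$(y,0,0)\in\mathcal R\quad\Longrightarrow\quad y\le J.\tag{5}$$
First, $q=0$ gives $w\in\mathcal W$. Next, for each $k$ with $w_k>0$, move mass $p_{ikm}/w_k$ from $\hat\omega_{k,i}$ to $\omega_{ikm}$ for all $i,m$. This transports $\hat P_k$ to a distribution $P_k$ on $\Xi_k$. Since $z=0$, the cost is $\sum_{i,m}\|u_{ikm}\|/w_k\le\delta_k$, so $P_k\in\mathcal P_k$. Finally, $\ell_m\le f$ gives $y\le\sum_{k:w_k>0}w_k\mathbb E_{P_k}[f]\le J$.

At least one record has the form $(y_0,0,0)$: take $w=\hat w$, $\omega_{ikm}=\hat\omega_{k,i}$, zero slacks and any admissible masses.

**Step 2: The projection.** Let $r>J$. By (5), $(r,0,0)\notin\mathcal R$. Let $\zeta^*$ be the point of $\mathcal R$ nearest to $(r,0,0)$ in Euclidean distance, and put $(\alpha,g,\gamma)=(r,0,0)-\zeta^*\ne0$.

Every $\zeta\in\mathcal R$ satisfies $\langle(\alpha,g,\gamma),\zeta-\zeta^*\rangle\le0$, since otherwise a small step from $\zeta^*$ toward $\zeta$ would reduce the distance. Therefore
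$$\langle(\alpha,g,\gamma),\zeta\rangle\le\alpha r-\|(\alpha,g,\gamma)\|_2^2<\alpha r.$$
Taking $\zeta=(y_0,0,0)$, where $y_0\le J<r$, shows that $\alpha>0$. After rescaling the vector so that $\alpha=1$, we have
$$y+g^\top q+\sum_{i,k,m}\gamma_{ikm}^\top z_{ikm}<r\qquad\text{for all }(y,q,z)\in\mathcal R.\tag{6}$$

**Step 3: The dual variables.** Keep this $\gamma$, and set
$$\nu=\|g\|_\infty,\qquad t_k=\nu+g_k,\qquad\eta=r-\nu\delta_w-g^\top\hat w,$$
$$\lambda_k=\max_{i,m}\|\gamma_{ikm}\|_*,\qquad s_{ik}=\max_{m\in\mathcal M,\ \omega\in\Xi_k}\{\ell_m(\omega)+\gamma_{ikm}^\top(\omega-\hat\omega_{k,i})\}.$$
By construction, (1b)–(1e) hold and $\Phi(\Theta)=r$.

To check (1a), fix $k$ and choose a plan with $w_k=1$ as follows:

- For each $i$, put the whole mass $1/N_k$ on a pair $(m,\omega)$ attaining $s_{ik}$.
- Choose $d$ with $\|d\|_1\le\delta_w$ and $g^\top d=\nu\delta_w$.
- At one pair $(i,m)$ attaining $\lambda_k$, choose $u_{ikm}$ with $\|u_{ikm}\|\le\delta_k$ and $\gamma_{ikm}^\top u_{ikm}=\lambda_k\delta_k$.

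All other masses and slacks are zero, and the unused locations are arbitrary. For this plan, (6) reads
$$\frac1{N_k}\sum_is_{ik}+\lambda_k\delta_k<r-\nu\delta_w-g^\top\hat w+g_k=t_k+\eta-\nu.$$
This gives (1a). Together with A.1, it shows that the infimum in (1) equals $J$.

### A.3 Attainment

Take a sequence of feasible points with $\Phi\to J$, and write $c_k=t_k+\eta-\nu$. The definition of $\Phi$, constraint (1a), and (2) at $\omega=\hat\omega_{k,i}$ give
$$\Phi=\nu\delta_w+\sum_k\hat w_kc_k,\qquad c_k\ge\lambda_k\delta_k+\frac1{N_k}\sum_is_{ik},\qquad s_{ik}\ge f(\hat\omega_{k,i}).\tag{7}$$
Since every $\hat w_k$ is positive, the quantities $c_k$, $s_{ik}$, $\nu\delta_w$ and $\lambda_k\delta_k$ are bounded along the sequence. For zero radii, make the following replacements:

- If $\delta_k=0$, take $\gamma_{ikm}=-a_m$ and $\lambda_k=\max_m\|a_m\|_*$. Then (2) follows from the last inequality in (7).
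- If $\delta_w=0$, take $\eta=0$, $\nu=\max_j|c_j|$ and $t_k=\nu+c_k$. This leaves every $c_k$ unchanged.

Both replacements preserve feasibility and the value of $\Phi$. Now $\nu$ and $\lambda$ are bounded, and hence so are $\gamma$, $t$ and $\eta$. The feasible set is closed, so a cluster point of the sequence is feasible and has value $J$. ∎

## B Proof of Proposition 1

**Step 1: The value.** Inequality (3) does not use (1e). Thus every point satisfying (1a)–(1d) has $c_k:=t_k+\eta-\nu\ge v_k$, and
$$\Phi=\nu\delta_w+\sum_k\hat w_kc_k\ge\sum_k\hat w_kv_k.$$
Conversely, Theorem 1 with weight radius $0$ supplies a point satisfying (1a)–(1d) with $\sum_k\hat w_kc_k=\sum_k\hat w_kv_k$. Replace its outer variables by $\nu=0$, $\eta=\min_jc_j$ and $t_k=c_k-\eta$. The new point satisfies (1a)–(1d), and its objective is $\sum_k\hat w_kv_k$ for every $\delta_w$.

**Step 2: The equality cases.** If $\delta_w=0$ or all the $v_k$ coincide, then $J=\sum_k\hat w_kv_k$. Otherwise, choose $j,l$ with $v_j<v_l$. Moving weight $\min\{\hat w_j,\delta_w/2\}>0$ from $j$ to $l$ gives a point of $\mathcal W$ with a strictly larger value, so $J>\sum_k\hat w_kv_k$. ∎
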